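# The exact tail condition for the Half-Permutation test of independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Half-Permutation procedure calibrates the sample generalized distance correlation by pairing the $X$-values of one half of the sample with the $Y$-values of the other half. It is known to be valid when the doubly centered distances have more than two moments. We determine how far this can be relaxed for nondegenerate marginal distributions that do not change with the sample size. Suppose that both marginals have a weak first moment, so that the distance to a fixed point exceeds $t$ with probability $O(1/t)$. Then the resampling distribution is consistent for the oracle null distribution in Kolmogorov distance. This holds for all semimetrics of negative type with a separable feature space, and uniformly over the joint laws with the given marginals. No weaker tail bound suffices. Once the bound on one marginal allows heavier tails, there are fixed null distributions whose type I error comes arbitrarily close to one along a subsequence of sample sizes, even when the other variable is binary.

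## 1. Introduction

Distance covariance (Székely et al., 2007) and the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2007) are standard tools for testing independence. Both are instances of the generalized distance covariance of Lyons (2013) and Sejdinovic et al. (2013), which is built from two semimetrics $\rho_X$ and $\rho_Y$. For fixed marginals with finite first moments, the null limit of the statistic is a weighted sum of chi-squared variables. Normal limits arise when the dimension grows (Zhu et al., 2020; Gao et al., 2021).

The paper that we cite as [HP] unifies these two regimes and introduces the Half-Permutation procedure. Each resample consists of $n/2$ independent draws from $P_X\times P_Y$, whatever the joint law. Theorem 4.1 of [HP] shows that the procedure reproduces the oracle null distribution when the doubly centered distances have $2+\delta$ moments. The centering itself presupposes finite first moments.

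The procedure differs from the ordinary permutation test in one important way. It compares a statistic based on $n$ observations with statistics based on $n/2$, so exchangeability does not protect its level. The null distribution must be nearly unchanged when the sample is halved. We ask which tail bounds guarantee this.

For fixed marginals, the answer is the weak first moment condition

$$\sup_{t>0}t\,\mathbb P\{\rho_X(X,x_0)>t\}<\infty,\qquad \sup_{t>0}t\,\mathbb P\{\rho_Y(Y,y_0)>t\}<\infty. \tag{1.1}$$

Our first contribution is that (1.1) makes the procedure asymptotically equivalent to the oracle, for nondegenerate marginals and under every joint law (Theorem 4.1). Our second contribution is a matching construction (Theorem 4.2). Together they give a dichotomy (Corollary 4.3). On any class of null distributions defined by upper bounds on the two marginal tails,

$$\sup_{P}\ \limsup_{n\to\infty}\ \mathbb P_P(\text{reject at level }\alpha)=\begin{cases}\alpha,&\text{if the bounds imply (1.1)},\\ 1,&\text{otherwise.}\end{cases}$$

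The positive result cannot be obtained by verifying the approximation of [HP] under fewer moments, because that approximation can be false under (1.1). We replace it by a chi-squared approximation whose weights come from a covariance operator truncated jointly in $X$ and $Y$. The key step is an inequality showing that this operator changes slowly when $n$ is doubled (Lemma 3.1). No regular variation is assumed.

Besides [HP], the closest work is Edelmann (2026), who justifies calibration by empirical spectra under finite first moments. Janson (2019) studies the moments needed to define distance covariance, including conditions of Lorentz type, and proves consistency of its estimator under first moments. For the bootstrap of a mean, the analogous boundary was studied by Athreya (1987) and Giné and Zinn (1989). Andrews and Guggenberger (2010) exhibit size distortions of subsampling along drifting sequences of distributions. In our construction the distribution is fixed.

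Several of our tools are borrowed. We use the Lindeberg replacement for quadratic forms as in [HP], the criterion of Hoeffding (1952) for permutation distributions, and the classical blocking of dependent sequences. Widely separated atoms are a familiar device from the theory of partial attraction (Feller, 1971, Section XVII.9).

Section 2 defines the statistic, and Section 3 develops its null distribution theory. Section 4 contains the results on Half-Permutation, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

We write $(n)_r=n(n-1)\cdots(n-r+1)$. For operators, $\langle A,B\rangle$ and $\|A\|_F$ are the Hilbert–Schmidt inner product and norm, and $\preceq$ is the semidefinite order. Positive operators have nonnegative inner products, so $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F$. Constants $C$ may change from line to line. They never depend on $n$, but they may depend on the marginals unless called absolute.

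## 2. Generalized distance covariance without moments

**2.1. The statistic.** Let $X$ and $Y$ take values in measurable spaces $\mathcal X$ and $\mathcal Y$. Throughout,

$$\rho_X(x,x')=\tfrac12\|\phi_X(x)-\phi_X(x')\|^2,\qquad \rho_Y(y,y')=\tfrac12\|\phi_Y(y)-\phi_Y(y')\|^2,$$

where $\phi_X,\phi_Y$ are nonconstant measurable maps into separable real Hilbert spaces. Every continuous semimetric of negative type on a separable metric space has this form (Sejdinovic et al., 2013). This covers Euclidean distances and HSIC with bounded or unbounded kernels. Put $\kappa_X(x,x')=\langle\phi_X(x),\phi_X(x')\rangle$, and define $\kappa_Y$ likewise.

For $n\ge4$ and symmetric arrays $g,g'$, let

$$[g,g']_n=\frac1{4(n)_4}\sum_{i,j,k,l\text{ distinct}}(g_{ij}-g_{il}-g_{kj}+g_{kl})(g'_{ij}-g'_{il}-g'_{kj}+g'_{kl}),$$

and write $|g|_n=[g,g]_n^{1/2}$. We identify a symmetric function with its array of sample values. Then $|\cdot|_n$ is a seminorm, and the Cauchy–Schwarz inequality gives

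$$|g|_n^2\le \frac4{(n)_2}\sum_{i\ne j}g_{ij}^2. \tag{2.1}$$

Given i.i.d. observations $(X_i,Y_i)$, the unbiased sample distance covariance is

$$\mathcal V_n(X,Y)=[\rho_X,\rho_Y]_n=[\kappa_X,\kappa_Y]_n.$$

Expanding the product recovers formula (2.3) of [HP]. The test statistic is

$$T_n=\sqrt{n(n-1)}\;\frac{\mathcal V_n(X,Y)}{\sqrt{\mathcal V_n(X,X)\mathcal V_n(Y,Y)}},$$

with $T_n=0$ if the denominator vanishes. The distance variance is $\mathcal V(X,X)=\mathbb E\mathcal V_n(X,X)\in[0,\infty]$. We write $H_n^\circ$ for the distribution function of $T_n$ under $P_X\times P_Y$. This is the oracle null distribution.

**2.2. Weak first moments.** Fix base points $x_0,y_0$, and put $r_X(x)=\rho_X(x,x_0)$ and $r_Y(y)=\rho_Y(y,y_0)$.

**ASSUMPTION 2.1.** The semimetrics and the marginals do not depend on $n$. Neither $\phi_X(X)$ nor $\phi_Y(Y)$ is almost surely constant, and (1.1) holds.

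**REMARK 1.** Condition (1.1) does not depend on the base points. It follows from finite first moments, and it allows both distance variances to be infinite.

## 3. Distribution theory under weak first moments

Choose a set $S_X$ with $\mathbb P(X\in S_X)\ge3/4$ on which $\phi_X$ is bounded and not almost surely constant. The preimage of a large ball will do. Translating or rescaling $\phi_X$ does not change $T_n$, so we may assume that

$$\mathbb E[\phi_X(X)\mathbb I\{X\in S_X\}]=0,\qquad \|\phi_X\|\le1\ \text{ on }S_X.$$

Define the level $\ell_X(x)$ to be $0$ on $S_X$. Elsewhere, let it be the least $j\ge1$ with $\|\phi_X(x)\|^2\le2^j$. Do the same for $Y$. By (1.1), there is a constant $K$ such that

$$\mathbb P\{\ell_X(X)\ge j\}\le K2^{-j},\qquad \mathbb P\{\ell_Y(Y)\ge j\}\le K2^{-j},\qquad j\ge0. \tag{3.1}$$

For integers $t\ge0$, put $\phi_{X,t}=\phi_X\mathbb I\{\ell_X\le t\}$, and similarly for $Y$. Let

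$$f(x,y)=\phi_X(x)\otimes\phi_Y(y),\qquad f_t(x,y)=f(x,y)\,\mathbb I\{\ell_X(x)+\ell_Y(y)\le t\}.$$

For a Hilbert-valued function $g$ and $Z\sim P_X\times P_Y$, write

$$\Sigma[g]=\mathbb E\,g(Z)g(Z)^*,\qquad \Pi g=g-\mathbb E_Xg-\mathbb E_Yg+\mathbb Eg,$$

where $\mathbb E_X$ and $\mathbb E_Y$ each integrate out one argument. Set

$$\Sigma_t=\Sigma[f_t],\qquad \Gamma_t=\Sigma[\Pi f_t],\qquad s(t)=\|\Sigma_t\|_F.$$

**LEMMA 3.1.** *Under Assumption 2.1, $\frac12\Sigma_t\preceq\Gamma_t\preceq\Sigma_t$ for $t\ge0$, and*

$$\|\Sigma_t-\Sigma_{t-1}\|_F\le2K\sqrt{s(t)},\qquad t\ge1. \tag{3.2}$$

The truncation level relevant to a sample of size $n$ is $\tau=\lfloor\log_2n\rfloor$. Halving the sample lowers it by one. By (3.2), the effect is negligible relative to $s(\tau)$ when $s(\tau)$ diverges, however slowly or irregularly it does so.

Let $\lambda_{1,n},\lambda_{2,n},\dots$ be the eigenvalues of $\Gamma_\tau$. Put $F_{X,n}=\|\mathrm{Cov}\,\phi_{X,\tau}(X)\|_F$, and define $F_{Y,n}$ likewise. With i.i.d. $\chi_1^2$ variables $\eta_u$, let

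$$H_n^\star(z)=\mathbb P\Big\{\sum_{u\ge1}\frac{\lambda_{u,n}}{F_{X,n}F_{Y,n}}(\eta_u-1)\le z\Big\}.$$

**THEOREM 3.2.** *Under Assumption 2.1, $\sup_z|H_n^\circ(z)-H_n^\star(z)|\to0$.*

**REMARK 2.** With finite first moments, $\Gamma_\tau$ converges to $\mathrm{Cov}\,\phi_X(X)\otimes\mathrm{Cov}\,\phi_Y(Y)$, and we recover the law $H$ in Remark 3 of [HP]. In general, the numerator of $T_n$ involves the triangle of levels $\ell_X+\ell_Y\le\tau$, while the denominator involves the square $\ell_X,\ell_Y\le\tau$. The variance of $H_n^\star$ therefore need not tend to $2$, which is the variance of every law $H$.

**COROLLARY 3.3.** *Suppose that Assumption 2.1 holds, that $\rho_X$ and $\rho_Y$ satisfy the triangle inequality, and that at least one distance variance is infinite. Put $\sigma_n=\|\Gamma_\tau\|_F/(F_{X,n}F_{Y,n})$. Then $T_n/(\sqrt2\,\sigma_n)\Rightarrow N(0,1)$ under independence.*

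## 4. Half-Permutation calibration

From now on $n=2m$ is even and $m\ge4$. For a set $A\subset\{1,\dots,n\}$ of size $m$ and a bijection $\sigma:A\to A^c$, let $T_{A,\sigma}$ be the statistic $T_m$ computed from $\{(X_i,Y_{\sigma(i)}):i\in A\}$. The resampling distribution and the test of [HP] are

$$\widehat H_n(z)=\frac{m!}{n!}\sum_{A,\sigma}\mathbb I\{T_{A,\sigma}\le z\},\qquad \psi_\alpha=\mathbb I\{T_n>\widehat H_n^{-1}(1-\alpha)\},$$

where $F^{-1}(u)=\inf\{z:F(z)\ge u\}$.

**4.1. Validity.** Weak first moments are enough for equivalence with the oracle.

**THEOREM 4.1.** *Under Assumption 2.1,*

$$\sup_{P_{XY}}\ \mathbb E\sup_{z\in\mathbb R}|\widehat H_n(z)-H_n^\circ(z)|\to0,$$

*where the outer supremum is over all joint laws with marginals $P_X$ and $P_Y$. If $X$ and $Y$ are independent, then $\mathbb P(\psi_\alpha=1)\to\alpha$ for every $\alpha\in(0,1)$.*

**4.2. Failure under every weaker tail bound.** An *envelope* is a nonincreasing function $G:(0,\infty)\to(0,1]$. We say that $X$ has envelope $G_X$ if $\mathbb P\{r_X(X)\ge t\}\le G_X(t)$ for all $t>0$. Put

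$$\Lambda_X=\sup_{x:\,r_X(x)>0}r_X(x)\,G_X\{r_X(x)\},$$

and define $\Lambda_Y$ likewise. For Euclidean distance, $\Lambda_X=\sup_t tG_X(t)$.

**THEOREM 4.2.** *Suppose that $\Lambda_X=\infty$. There is a nondegenerate law $P_X$ with envelope $G_X$ for which the following hold for every $\alpha\in(0,1)$, with an absolute constant $C$.*

*(i) Let $Y$ be independent of $X$ and take two values at positive distance, with probabilities $q$ and $1-q$, where $0<q<1$. Then*

$$\limsup_{n\to\infty}\mathbb P(\psi_\alpha=1)\ge1-C\sqrt q/\alpha.$$

*(ii) Let $Y$ be an independent copy of $X$, with $\rho_Y=\rho_X$. There are numbers $N_k\to\infty$ such that, for all large $k$,*

$$\mathbb P(\psi_\alpha=1)\ge1-\frac{C}{\alpha k}\qquad\text{for every even }n\in[N_k,kN_k].$$

For example, part (ii) applies to a distribution on the real line whose tail is $O(t^{-1}\log\log\log t)$.

Let $\mathcal P(G_X,G_Y)$ be the class of product laws with envelopes $G_X,G_Y$ under which neither $\phi_X(X)$ nor $\phi_Y(Y)$ is almost surely constant.

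**COROLLARY 4.3.** *For all semimetrics as in Section 2, all envelopes and all $\alpha\in(0,1)$,*

$$\sup_{P\in\mathcal P(G_X,G_Y)}\limsup_{n\to\infty}\mathbb P_P(\psi_\alpha=1)=\begin{cases}\alpha,&\Lambda_X<\infty\text{ and }\Lambda_Y<\infty,\\ 1,&\text{otherwise.}\end{cases}$$

**REMARK 3.** The failure has a simple cause. Two rare indicators with probabilities $p$ and $q$ that never occur together in the sample have a positive sample distance correlation, close to $pq$. Thus $T_n\approx npq$, while almost all resampled statistics are close to $npq/2$. When $\Lambda_X=\infty$, a single distribution can imitate such an indicator at infinitely many scales.

**REMARK 4.** Corollary 4.3 characterizes tail bounds. It does not say that (1.1) is necessary for each individual distribution. Theorem 4.1 concerns fixed marginals and gives no rate, so it does not replace the results of [HP] for marginals that vary with $n$.

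**4.3. Practical implementation.** The random procedure of [HP, Section 4.3] uses a distribution function $\widetilde H_B$. Given the data, this is the average of two empirical distribution functions, each based on $B$ independent draws from $\widehat H_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb E\sup_z|\widetilde H_B(z)-\widehat H_n(z)|\le CB^{-1/2}$. Hence Theorem 4.1 carries over when $B\to\infty$. Theorem 4.2 carries over for every $B$, because its proof uses only the mean of the resampling distribution.

## 5. Examples

Both examples use the Euclidean distance on the real line. They are proved in Section A.5.

**EXAMPLE 5.1.** *If $X$ and $Y$ are independent standard Cauchy variables, then $T_n\Rightarrow N(0,1)$.*

The laws $H$ of [HP] have variance $2$ and uniformly bounded fourth moments, so no sequence of them converges to this limit. The usual $N(0,2)$ calibration at level $0.05$ has limiting size about $0.01$. The Half-Permutation test is nevertheless asymptotically exact, by Theorem 4.1.

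The next example shows that (1.1) is also the boundary for oracle equivalence among power laws, and that the failure there occurs along every subsequence.

**EXAMPLE 5.2.** *Let $\mathbb P(X>t)=t^{-\beta}$ for $t\ge1$, and let $Y$ be an independent symmetric random sign. Then $\mathbb E\sup_z|\widehat H_n(z)-H_n^\circ(z)|$ tends to zero if $\beta\ge1$. It has a positive lower limit if $0<\beta<1$.*

## 6. Conclusion

For fixed marginals, a weak first moment is the exact tail bound under which Half-Permutation calibration can be guaranteed. Under it, the procedure reproduces the oracle even where the known limit laws fail. Under any weaker bound, its worst-case asymptotic size is one. The ordinary permutation test controls its level for all marginals, so it is the safer choice when the tails may be heavier than those of the Cauchy law.

## APPENDIX

We prove the main results here. The lemmas are proved after the references. Assumption 2.1 is in force in Sections A.1–A.3.

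Let $A_j=\mathbb E[\phi_X(X)\phi_X(X)^*\mathbb I\{\ell_X(X)=j\}]$, and define $B_j$ from $Y$ in the same way. These are positive operators with trace at most $K$. Put $A_{\le t}=\sum_{j\le t}A_j$ and $a(t)=\|A_{\le t}\|_F$, and define $B_{\le t}$ and $b(t)$ likewise. Then $a(0),b(0)>0$, the increments of $a$ and $b$ lie in $[0,K]$, and

$$\Sigma_t=\sum_{j+l\le t}A_j\otimes B_l,\qquad a(u)b(t-u)\le s(t)\le a(t)b(t)\quad(0\le u\le t). \tag{A.1}$$

For independent $Z,Z'\sim P_X\times P_Y$, we often use the identity $\mathbb E\langle g(Z),g'(Z')\rangle^2=\langle\Sigma[g],\Sigma[g']\rangle$. Since $\Pi$ is an orthogonal projection in $L^2$, we also have $\Sigma[\Pi g]\preceq\Sigma[g]$.

Write $s=s(\tau)\ge s(0)>0$ and $\gamma_n=F_{X,n}F_{Y,n}/s$. In a fixed orthonormal basis, define

$$\mathcal C(\Gamma)=\sum_{u,v}\Gamma_{uv}(g_ug_v-\mathbb I\{u=v\}),$$

where the $g_u$ are independent standard normal variables. This map is linear in the self-adjoint operator $\Gamma$, and $\mathbb E\,\mathcal C(\Gamma)^2=2\|\Gamma\|_F^2$. By rotation invariance, $H_n^\star$ is the distribution function of $\mathcal C(\Gamma_\tau)/(s\gamma_n)$.

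By Lemma 3.1, the centered variable $\mathcal C(\Gamma_\tau)/s$ has variance in $[1/2,2]$. By tightness, it suffices to prove Theorems 3.2 and 4.1 along subsequences on which

$$\mathcal C(\Gamma_\tau)/s\Rightarrow\mu \tag{A.2}$$

for some law $\mu$. Carbery and Wright (2001) show that a nonzero polynomial $R$ of degree at most two in Gaussian variables satisfies $\mathbb P\{|R|\le\epsilon(\mathbb ER^2)^{1/2}\}\le C\sqrt\epsilon$, with $C$ absolute. This extends to $L^2$ limits. Applied to $\mathcal C(\Gamma_\tau)/s-z$, it shows that $H_n^\star$ and $\mu$ have no atoms.

### A.1. Proof of Theorem 3.2

**LEMMA A.1.** *There are integers $d=d_n\to\infty$, with $d\le\tau$ for large $n$, such that*

$$\|\Sigma_{\tau+d}-\Sigma_{\tau-d}\|_F=o(s),\qquad \|\Gamma_\tau-\Gamma_{\tau-d}\|_F=o(s),\qquad 2^{-d/2}s\to0.$$

Let $Z_i=(X_i,Y_i)$, $i\le\nu$, be i.i.d. from $P_X\times P_Y$, where $\nu\ge4$. Define

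$$D_{ik}g=g(X_i,Y_i)-g(X_i,Y_k)-g(X_k,Y_i)+g(X_k,Y_k),$$

$$W[g,g']=\frac{\nu}{4(\nu)_4}\sum_{i,j,k,l\text{ distinct}}\langle D_{ik}g,D_{jl}g'\rangle.$$

The form $W$ is symmetric and bilinear, and $W[f,f]=\nu\mathcal V_\nu(X,Y)$.

**LEMMA A.2.** *The following hold with an absolute constant $C$.*

*(a) $\mathbb E|W[g,g']|\le4\nu\,\mathbb E|\langle g(Z),g'(Z')\rangle|$.*

*(b) If $g$ is bounded, then $\mathbb E|W[g,g']|\le C\sqrt\nu\;\mathbb E\big[\langle g'(Z),\Sigma[g]g'(Z)\rangle^{1/2}\big]$.*

*(c) If $g$ and $g'$ are bounded, then $\mathbb EW[g,g']^2\le C\langle\Sigma[g],\Sigma[g']\rangle$ and*

$$\mathbb E\Big|W[g,g']-\frac1\nu\sum_{i\ne j}\langle\Pi g(Z_i),\Pi g'(Z_j)\rangle\Big|^2\le\frac C\nu\langle\Sigma[g],\Sigma[g']\rangle.$$

**LEMMA A.3.** *If $n/2\le\nu\le n$, then $\mathcal V_\nu(X,X)/F_{X,n}^2\to1$ in probability, and likewise for $Y$.*

**LEMMA A.4.** *For each $n$, let $\zeta_1,\dots,\zeta_M$ be i.i.d. centered Hilbert-valued vectors with covariance $\Omega$ and $\|\zeta_i\|^2\le L$. Let $J$ be self-adjoint and let $G\sim N(0,\Omega)$. Suppose that $M\to\infty$, that $L=o(M)$, and that $\|\Omega\|_F$ and $\|J\|_{\rm op}$ are bounded. Then*

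$$\mathbb E\exp\Big\{\frac{\mathrm i}M\sum_{i\ne j}\langle\zeta_i,J\zeta_j\rangle\Big\}-\mathbb E\exp\{\mathrm i(\langle G,JG\rangle-\operatorname{tr}J\Omega)\}\to0.$$

**PROOF OF THEOREM 3.2.** Let $n/2\le\nu\le n$. Put $f_\pm=f_{\tau\pm d}$, $e=f_+-f_-$ and $w=f-f_+$. Then

$$\nu\mathcal V_\nu(X,Y)=W[f_-,f_-]+W[e,f_-]+W[e,f_+]+2W[f_+,w]+W[w,w]. \tag{A.3}$$

We show that the last four terms are $o_{\mathbb P}(s)$.

Since $\Sigma[e]=\Sigma_{\tau+d}-\Sigma_{\tau-d}$ and $s(\tau\pm d)\sim s$, Lemmas A.1 and A.2(c) give $\mathbb EW[e,f_\pm]^2=o(s^2)$.

By (A.1), both $a(\tau+d)$ and $b(\tau+d)$ are $O(s)$. The increments of $a$ and $b$ are bounded, so

$$a(t)b(t)\le Cs^2(t-\tau-d)^2,\qquad t>\tau+d. \tag{A.4}$$

The cell $E_{j,t}=\{\ell_X=j,\ \ell_Y=t-j\}$ has probability at most $K^22^{-t}$. For $t>\tau+d$ we have $\Sigma[f_+]\preceq A_{\le t}\otimes B_{\le t}$. Apply the Cauchy–Schwarz inequality on each cell, and then to the sum over $j$. This gives

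$$\sum_{j=0}^t\mathbb E\big[\langle f,\Sigma[f_+]f\rangle^{1/2};E_{j,t}\big]\le K2^{-t/2}\sum_{j=0}^t\langle A_j,A_{\le t}\rangle^{1/2}\langle B_{t-j},B_{\le t}\rangle^{1/2}\le K2^{-t/2}a(t)b(t).$$

By Lemma A.2(b) and (A.4),

$$\mathbb E|W[f_+,w]|\le C\sqrt n\sum_{t>\tau+d}2^{-t/2}a(t)b(t)\le C2^{-d/2}s^2=o(s).$$

Similarly,

$$\mathbb E\big[|\langle f(Z),f(Z')\rangle|;\,Z\in E_{j,t},\,Z'\in E_{j',t'}\big]\le K^22^{-(t+t')/2}\langle A_j,A_{j'}\rangle^{1/2}\langle B_{t-j},B_{t'-j'}\rangle^{1/2}.$$

The product of the two square roots, summed over $j$ and $j'$, is at most $\{a(t)b(t)a(t')b(t')\}^{1/2}$. Lemma A.2(a) now yields

$$\mathbb E|W[w,w]|\le Cn\Big(\sum_{t>\tau+d}2^{-t/2}\sqrt{a(t)b(t)}\Big)^2\le C2^{-d}s^2=o(s).$$

Put $\xi=\Pi f_-$. Combining (A.3) with Lemmas A.2(c) and A.3, we obtain

$$\gamma_nT_\nu=\frac1{\nu s}\sum_{i\ne j}\langle\xi(Z_i),\xi(Z_j)\rangle+o_{\mathbb P}(1). \tag{A.5}$$

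The same function $\xi$ serves for both $\nu=n$ and $\nu=n/2$. It is centered in each argument, it has covariance $\Gamma_{\tau-d}$, and $\|\xi\|^2\le16n2^{-d}$.

Apply Lemma A.4 with $\zeta_i=\xi(Z_i)/\sqrt s$ and with $J$ any fixed multiple of the identity. By Lemma A.1, $\mathcal C(\Gamma_{\tau-d})/s$ has the limit $\mu$ in (A.2). Hence $\gamma_nT_n\Rightarrow\mu$. Since $\mu$ has no atoms, Pólya's theorem shows that $H_n^\circ(\cdot/\gamma_n)$ and $H_n^\star(\cdot/\gamma_n)$ both converge uniformly to its distribution function. ∎

### A.2. Proof of Theorem 4.1

Write $\widehat H_n=\binom nm^{-1}\sum_A\widehat H_A$, where $\widehat H_A$ averages over $\sigma$ with $A$ fixed. The samples $(X_i)_{i\in A}$ and $(Y_j)_{j\notin A}$ are independent under every joint law. Thus $\widehat H_A$ is distributed as the ordinary permutation distribution $\widehat H^{\rm perm}$ of $T_m$ for a sample from $P_X\times P_Y$. By the triangle inequality,

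$$\mathbb E\sup_z|\widehat H_n(z)-H_n^\circ(z)|\le\mathbb E\sup_z|\widehat H^{\rm perm}(z)-H_n^\circ(z)|. \tag{A.6}$$

The right side depends only on the marginals. We may therefore work with an i.i.d. sample of size $m$ from the product law.

Let $T_m^\pi$ be computed from the pairs $(X_i,Y_{\pi(i)})$. We claim that, for a uniform random permutation $\pi$,

$$(\gamma_nT_m,\gamma_nT_m^\pi)\Rightarrow\mu\times\mu. \tag{A.7}$$

The expected number of cycles of $\pi$ is at most $1+\log m$. It is thus enough to prove (A.7) along every deterministic sequence of permutations with at most $\log^2m$ cycles.

Cut each cycle into disjoint blocks $(i_0,\dots,i_d)$ with $\pi(i_u)=i_{u+1}$ for $u<d$, discarding at most $d$ indices per cycle. The number $M$ of blocks satisfies

$$m-d\log^2m\le M(d+1)\le m.$$

Since $d\to\infty$ and $d=O(\log n)$, we have $M\to\infty$ and $Md/m\to1$. To each block attach the vector

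$$\zeta=(\zeta^{(1)},\zeta^{(2)})=\frac1{\sqrt{ds}}\Big(\sum_{u=0}^{d-1}\xi(X_{i_u},Y_{i_u}),\ \sum_{u=0}^{d-1}\xi(X_{i_u},Y_{i_{u+1}})\Big).$$

These $M$ vectors are i.i.d. and centered. Because $\xi$ is centered in each argument, the vectors $\xi(X_i,Y_k)$ belonging to distinct pairs $(i,k)$ are uncorrelated. Hence $\zeta$ has covariance $s^{-1}(\Gamma_{\tau-d}\oplus\Gamma_{\tau-d})$. Moreover, $\|\zeta\|^2/M\le Cd^22^{-d}\to0$.

Apply Lemma A.4 with $J=t_1I\oplus t_2I$ for arbitrary real $t_1,t_2$. It shows that the two statistics

$$\frac1M\sum_{v\ne v'}\langle\zeta_v^{(c)},\zeta_{v'}^{(c)}\rangle,\qquad c=1,2,$$

converge jointly to $\mu\times\mu$.

Up to a factor tending to one, these statistics are the sums in (A.5) for the original and the permuted sample, with a proportion $o(1)$ of the terms removed. In either sum, the terms indexed by distinct unordered pairs are orthogonal, and each has second moment $\|\Gamma_{\tau-d}\|_F^2\le s^2$. The removed terms therefore contribute $o(1)$ in $L^2$. Both samples are i.i.d. from the product law, so (A.5) applies to each. This proves (A.7).

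Let $\pi,\pi'$ be independent and uniform. Relabeling the $Y_i$ shows that $(T_m^\pi,T_m^{\pi'})$ has the law of $(T_m,T_m^\pi)$. By (A.7), the first two moments of $\widehat H^{\rm perm}(z/\gamma_n)$ converge to $\mu(-\infty,z]$ and to its square. This gives convergence in probability for each $z$. The convergence is uniform in $z$, by monotonicity and the continuity of the limit. Since $H_n^\circ(\cdot/\gamma_n)$ has the same uniform limit, the right side of (A.6) tends to zero.

Finally, fix $0<\epsilon<\min(\alpha,1-\alpha)$. With probability tending to one, $\widehat H_n^{-1}(1-\alpha)$ lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of the continuous law $H_n^\star$. Under independence, Theorem 3.2 then gives $|\mathbb P(\psi_\alpha=1)-\alpha|\le\epsilon+o(1)$. ∎

### A.3. Proof of Corollary 3.3

If $a(t)$ is bounded, then $\mathbb E\kappa_X(X_1,X_2)^2=\lim_t a(t)^2<\infty$, and $\mathcal V(X,X)<\infty$ by (2.1). The same holds for $Y$. So $a$ or $b$ is unbounded, and $s\to\infty$ by (A.1).

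The triangle inequality gives

$$0\le\langle\phi_X(x)-\phi_X(x_0),\phi_X(x')-\phi_X(x_0)\rangle=r_X(x)+r_X(x')-\rho_X(x,x')\le2\min\{r_X(x),r_X(x')\}.$$

Also $r_X\le C2^{\ell_X}$. Let $u\in L^2(P_X)$ vanish outside $\{\ell_X\le t\}$, and let $u_j$ be its $L^2$ norm on level $j$. By (3.1),

$$\|\mathbb E\,u(X)\{\phi_X(X)-\phi_X(x_0)\}\|^2\le C\sum_{j,j'}2^{-|j-j'|/2}u_ju_{j'}\le C\,\mathbb Eu(X)^2.$$

The maps $u\mapsto\mathbb E\,u(X)\phi_{X,t}(X)$ are thus uniformly bounded. Since $A_{\le t}$ is this map composed with its adjoint, $\sup_t\|A_{\le t}\|_{\rm op}<\infty$. The same holds for $B_{\le t}$.

As $\Gamma_\tau\preceq A_{\le\tau}\otimes B_{\le\tau}$, we get $\max_u\lambda_{u,n}=O(1)=o(\|\Gamma_\tau\|_F)$. Lyapunov's central limit theorem and Theorem 3.2 complete the proof. ∎

### A.4. Proofs of Theorem 4.2 and Corollary 4.3

All constants in this subsection are absolute. For symmetric arrays, put

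$$T_\nu(g,g')=\sqrt{\nu(\nu-1)}\,\frac{[g,g']_\nu}{|g|_\nu|g'|_\nu},$$

with $0/0=0$. For a sequence $(I_i)$, write $II'$ for the array $(I_iI_j)$.

**LEMMA A.5.** *Let $g,h,g',h'$ be fixed symmetric arrays of size $\nu\ge4$. Relabel $g'$ and $h'$ by one uniform random permutation. Then $\mathbb ET_\nu(g,g')^2\le6$, and*

$$\mathbb E|T_\nu(g,g')-T_\nu(h,h')|^2\le48\Big(\frac{|g-h|_\nu^2}{|h|_\nu^2}+\frac{|g'-h'|_\nu^2}{|h'|_\nu^2}\Big).$$

**LEMMA A.6.** *Let $I_i$ and $J_i$, $i\le\nu$, be independent Bernoulli variables with parameters $p$ and $q$. Put $\epsilon=\nu pq+(\nu p)^{-1}+(\nu q)^{-1}$. With probability at least $1-C\epsilon$,*

$$|II'|_\nu\ge p/2,\qquad |JJ'|_\nu\ge q/2,\qquad \Big|\frac{T_\nu(II',JJ')}{\nu pq}-1\Big|\le\frac15.$$

**PROOF OF THEOREM 4.2.** Translate $\phi_X$ so that $\phi_X(x_0)=0$. Then $\|\phi_X\|^2=2r_X$. Put $M_k=(k!)^6$.

Since $\Lambda_X=\infty$ and $G_X\le1$, there are points at which $r_X$ and $r_XG_X(r_X)$ are both arbitrarily large. We can therefore choose $x_1,x_2,\dots$ successively so that $t_k=r_X(x_k)$ increases strictly and $p_k=M_k/t_k$ satisfies

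$$2p_k\le G_X(t_k),\qquad p_k\le4^{-k},\qquad p_{k+1}\le p_k^3.$$

Let $\mathbb P(X=x_k)=p_k$ for $k\ge1$, and put the remaining mass at $x_0$. Set $t_0=0$. For $t_{k-1}<t\le t_k$,

$$\mathbb P\{r_X(X)\ge t\}\le2p_k\le G_X(t_k)\le G_X(t).$$

Thus $X$ has envelope $G_X$.

Fix $k\ge2$, and put $I=\mathbb I\{X=x_k\}$ and $p=p_k$. In part (i), let $J$ indicate the value of $Y$ that has probability $q$. The kernel of $Y$ may then be taken to be $JJ'$. In part (ii), let $J=\mathbb I\{Y=x_k\}$ and $q=p_k$.

On $\{x_0,\dots,x_k\}^2$ write $\kappa_X=2t_kII'+g$, and set $g=0$ elsewhere. The function $g$ vanishes at $(x_k,x_k)$, and $g(x,x')^2\le4r_X(x)r_X(x')$. Therefore

$$\mathbb Eg(X_1,X_2)^2\le4\{(M_1+\dots+M_k)^2-M_k^2\}\le32k^{-6}M_k^2. \tag{A.8}$$

In part (ii), the same decomposition holds for $Y$.

Take a sample of size $\nu\in\{m,n\}$. Let $\mathcal E$ be the event that $|II'|_\nu\ge p/2$, that $|JJ'|_\nu\ge q/2$, and that no observation equals $x_j$ for any $j>k$. By Lemma A.6, $\mathbb P(\mathcal E^c)\le C\epsilon+4\nu p_{k+1}$. On $\mathcal E$ we have $|2t_kII'|_\nu\ge M_k$.

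Both $\mathcal E$ and the law of the sample are invariant under permutations of the $Y_i$. Hence Lemma A.5, (2.1) and (A.8) give

$$\mathbb E\big[|T_\nu-T_\nu(II',JJ')|^2;\mathcal E\big]\le Ck^{-6}.$$

Put $\theta=npq$. By Chebyshev's inequality and Lemma A.6, for $\nu\in\{m,n\}$,

$$\mathbb P\Big(\Big|\frac{T_\nu}{\nu pq}-1\Big|>\frac14\Big)\le C\Delta,\qquad \Delta=\theta+\frac1{np}+\frac1{nq}+np_{k+1}+\frac1{k^6\theta^2}.$$

In particular, $\mathbb P(T_n<3\theta/4)\le C\Delta$. Every $T_{A,\sigma}$ has the law of $T_m$, so

$$\mathbb E\{1-\widehat H_n(5\theta/8)\}=\mathbb P(T_m>5\theta/8)\le C\Delta.$$

By Markov's inequality, the critical value exceeds $5\theta/8$ with probability at most $C\Delta/\alpha$. Consequently,

$$\mathbb P(\psi_\alpha=1)\ge1-C\Delta/\alpha.$$

For part (i), let $n$ be the least even integer exceeding $(p_k\sqrt q)^{-1}$. Then $\Delta\to2\sqrt q$ as $k\to\infty$.

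For part (ii), let $N_k=(kp_k)^{-2}$. If $N_k\le n\le kN_k$, then $k^{-2}\le\theta\le k^{-1}$. It follows that

$$\Delta\le k^{-1}+2k^2p_k+p_k+k^{-2}\le C/k.\qquad\blacksquare$$

**PROOF OF COROLLARY 4.3.** The class is nonempty, because it contains products of two-point laws that put small mass away from the base points.

Suppose that $\Lambda_X<\infty$. Unless it is empty, the event $\{r_X(X)>t\}$ is an increasing countable union of events $\{r_X(X)\ge u\}$, with $u>t$ in the range of $r_X$. Each of these has probability at most $G_X(u)\le\Lambda_X/t$. If also $\Lambda_Y<\infty$, then (1.1) holds throughout the class, and Theorem 4.1 applies.

If $\Lambda_X=\infty$, choose $y_1$ with $r_Y(y_1)>0$. The law with mass $q$ at $y_1$ and mass $1-q$ at $y_0$ has envelope $G_Y$ for all small $q$. Apply Theorem 4.2(i) and let $q\to0$. The case $\Lambda_Y=\infty$ is symmetric. ∎

### A.5. Proofs for Section 5

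**PROOF OF EXAMPLE 5.1.** Map $x$ to $\sqrt2$ times the indicator of the interval between $0$ and $x$, viewed in $L^2(\mathbb R)$. Normalize as in Section 3, with $S_X=S_Y$ a large bounded interval. For some $c>0$,

$$\kappa_X(x,x')=c\min(|x|,|x'|)\,\mathbb I\{xx'>0\}+O(1)$$

uniformly in $x,x'$. Therefore

$$\langle A_j,A_{j+h}\rangle=\mathbb E[\kappa_X(X_1,X_2)^2;\ \ell_X(X_1)=j,\ \ell_X(X_2)=j+h]\le C2^{-|h|}.$$

Rescale both variables by $2^j$, and use that the Cauchy density is asymptotic to $(\pi x^2)^{-1}$. This shows that $\langle A_j,A_{j+h}\rangle$ has a positive limit $\omega_h$ as $j\to\infty$. Put $\omega=\sum_{h\in\mathbb Z}\omega_h$. By dominated convergence,

$$a(t)^2=b(t)^2\sim\omega t,\qquad s(t)^2=\sum_{j+l\le t}\ \sum_{j'+l'\le t}\langle A_j,A_{j'}\rangle\langle A_l,A_{l'}\rangle\sim\frac{\omega^2t^2}2.$$

It remains to check that centering is negligible. By (3.1), $\mathbb E\|\phi_X(X)\|<\infty$, so $F_{X,n}=a(\tau)+O(1)$. The function $\mathbb E_Xf_t$ is the tensor product of a uniformly bounded vector with $\phi_{Y,t}(y)$, so $\|\Sigma[\mathbb E_Xf_t]\|_F\le Cb(t)$. The symmetric bound holds for $\mathbb E_Yf_t$. Hence

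$$\|\Sigma_t-\Gamma_t\|_F=\|\Sigma[\mathbb E_Xf_t]+\Sigma[\mathbb E_Yf_t]-\Sigma[\mathbb Ef_t]\|_F=O(\sqrt t).$$

Thus $\sigma_n^2\to1/2$. Since $s\to\infty$, the argument of Section A.3 gives $T_n\Rightarrow N(0,1)$. ∎

**PROOF OF EXAMPLE 5.2.** The case $\beta\ge1$ is Theorem 4.1. Let $\beta<1$, and suppose that the expected distance tends to zero along a subsequence. By Lemma A.5, $\mathbb ET_n^2\le6$, so we may also assume that $H_n^\circ\Rightarrow\mu$ for some law $\mu$.

Put $c_n=n^{1/\beta}$, and fix integers $r,L\ge2$. Let $\mathcal E_r$ be the event that exactly $r$ of $X_1,\dots,X_n$ exceed $c_n$. Let $\mathcal E_{r,L}$ be the event that, in addition, these values lie in $[Lc_n,(L+1)c_n]$. Both probabilities have positive limits. Hence $\mathbb E(\widehat H_n\mid\mathcal E_{r,L})\Rightarrow\mu$. By symmetry, this conditional mean is the law, given $\mathcal E_{r,L}$, of $T_m$ computed from $X_1,\dots,X_m$ and independent signs.

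Put $I_i=\mathbb I\{X_i>c_n\}$ and $U=\sum_{i\le m}I_i$. Conditionally, $U$ converges in law to a binomial$(r,1/2)$ variable. On $\mathcal E_{r,L}$, the kernel $2\min(X_i,X_j)$ equals $2Lc_nI_iI_j+g_{ij}$, where $0\le g_{ij}\le2\min(X_i,X_j,c_n)$. Moreover,

$$\mathbb E\min(X_1,X_2,c_n)^2\le Cc_n^{2-2\beta}=Cc_n^2/n^2.$$

The variables $\min(X_i,c_n)$ have the same joint law given $\mathcal E_{r,L}$ as given $\mathcal E_r$. By (2.1), it follows that $\mathbb E(|g|_m^2\mid\mathcal E_{r,L})\le C_rc_n^2/n^2$, with $C_r$ independent of $L$. For large $n$, formula (B.1) below gives $|II'|_m\ge1/n$ on $\{2\le U\le r\}$. Lemma A.5 therefore yields

$$\mathbb E\big[|T_m-T_m(II',YY')|^2\,\mathbb I\{U\ge2\}\ \big|\ \mathcal E_{r,L}\big]\le C_r/L^2.$$

Given $U=u\ge2$, we have $m|II'|_m\to\sqrt{(u)_2}$, and $|YY'|_m\to1$ in probability. Also

$$m^2[II',YY']_m=\frac{m^2}{(m)_4}\sum_{\substack{i\ne j\\ I_i=I_j=1}}\ \sum_{\substack{k\ne l\\ I_k=I_l=0}}(Y_i-Y_k)(Y_j-Y_l)=\sum_{i\ne j}I_iI_jY_iY_j+o_{\mathbb P}(1).$$

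So $T_m(II',YY')$ converges to the law $\mu_u$ of $(S_u^2-u)/\sqrt{(u)_2}$, where $S_u$ is a sum of $u$ independent symmetric signs. Integrate nonnegative bounded Lipschitz functions, let $n\to\infty$, and then let $L\to\infty$. We obtain the inequality of measures

$$\mu\ge\sum_{u=2}^r\binom ru2^{-r}\mu_u\qquad\text{for every }r\ge2.$$

Taking $r=2$ shows that $\mu\{\sqrt2\}\ge1/8$. Letting $r\to\infty$ shows that $\mu$ is the law of $\chi_1^2-1$, which has no atoms. This is a contradiction. ∎

## REFERENCES

[HP] Manuscript on generalized distance correlation and the Half-Permutation procedure, with running title *Test of independence*. The copy used here does not show the authors' names.

D. W. K. Andrews and P. Guggenberger. Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory*, 26:426–468, 2010.

K. B. Athreya. Bootstrap of the mean in the infinite variance case. *Ann. Statist.*, 15:724–731, 1987.

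A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

D. Edelmann. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793, 2026.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

L. Gao, Y. Fan, J. Lv, and Q.-M. Shao. Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.*, 49:1999–2020, 2021.

E. Giné and J. Zinn. Necessary conditions for the bootstrap of the mean. *Ann. Statist.*, 17:684–691, 1989.

A. Gretton, K. Fukumizu, C. Teo, L. Song, B. Schölkopf, and A. Smola. A kernel statistical test of independence. *Advances in Neural Information Processing Systems*, 20, 2007.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 23:169–192, 1952.

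S. Janson. On distance covariance in metric and Hilbert spaces. arXiv:1910.13358, 2019.

R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 41:3284–3305, 2013.

D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41:2263–2291, 2013.

G. J. Székely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.*, 42:2382–2412, 2014.

G. J. Székely, M. L. Rizzo, and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 35:2769–2794, 2007.

C. Zhu, X. Zhang, S. Yao, and X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.*, 48:3366–3394, 2020.

## APPENDIX: PROOFS OF THE LEMMAS

**PROOF OF LEMMA 3.1.** The bound $\Gamma_t\preceq\Sigma_t$ holds because $\Pi$ is a projection. For the lower bound, fix a vector $v$ and put $h=\langle v,f_t\rangle$. For every $y$, the function $h(\cdot,y)$ integrates to zero over $S_X$. By Cauchy–Schwarz, $(\mathbb E_Xh)^2\le\frac14\mathbb E_Xh^2$, and likewise for $Y$. In $L^2(P_X\times P_Y)$ we therefore have

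$$\|\Pi h\|_2^2=\|h\|_2^2-\|\mathbb E_Xh\|_2^2-\|\mathbb E_Yh\|_2^2+(\mathbb Eh)^2\ge\tfrac12\|h\|_2^2.$$

For (3.2), let $S=\Sigma_t-\Sigma_{t-1}=\sum_{j=0}^tA_j\otimes B_{t-j}$. Let $u$ be the least index for which the sum over $j\le u$ has norm at least $\|S\|_F/2$. By minimality, the sum over $j\ge u$ also has norm at least $\|S\|_F/2$. All the inner products $\langle A_j,A_{j'}\rangle$ and $\langle B_l,B_{l'}\rangle$ lie in $[0,K^2]$. Expanding the squared norms gives

$$\Big\|\sum_{j\le u}A_j\otimes B_{t-j}\Big\|_F\le Ka(u),\qquad \Big\|\sum_{j\ge u}A_j\otimes B_{t-j}\Big\|_F\le Kb(t-u).$$

Multiplying these bounds and using (A.1), we get $\|S\|_F^2/4\le K^2a(u)b(t-u)\le K^2s(t)$. ∎

**PROOF OF LEMMA A.1.** Suppose first that $s(t)$ is bounded. Take $d=\lfloor\tau/2\rfloor$. By positivity,

$$\|\Sigma_{\tau+d}-\Sigma_{\tau-d}\|_F^2\le s(\tau+d)^2-s(\tau-d)^2\to0.$$

Suppose next that $s(t)\to\infty$. By (3.2), $\sqrt{s(t)}-\sqrt{s(t-1)}\le2K$. Take $d=\lceil s^{1/4}\rceil$, which is $O(\sqrt\tau)$. Summing (3.2) gives

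$$\|\Sigma_{\tau+d}-\Sigma_{\tau-d}\|_F\le4Kd(\sqrt s+2Kd)=o(s).$$

In both cases, $2^{-d/2}s\to0$.

Finally, put $g=\Pi f_{\tau-d}$ and $h=\Pi(f_\tau-f_{\tau-d})$. Then $\|\Sigma[g]\|_F\le s$ and $\|\Sigma[h]\|_F=o(s)$. Also

$$\|\mathbb Egh^*\|_F^2=\mathbb E\langle g(Z),g(Z')\rangle\langle h(Z),h(Z')\rangle\le\|\Sigma[g]\|_F\|\Sigma[h]\|_F=o(s^2).$$

The remaining assertion follows from $\Gamma_\tau-\Gamma_{\tau-d}=\Sigma[h]+\mathbb Egh^*+\mathbb Ehg^*$. ∎

**PROOF OF LEMMA A.2.** Each $\langle D_{ik}g,D_{jl}g'\rangle$ is a signed sum of sixteen terms distributed as $\langle g(Z),g'(Z')\rangle$. This gives (a).

For (b), fix $(j,l)$, and let $U_{jl}$ be the average of $D_{ik}g$ over the remaining pairs. It is a centered U-statistic of order two, independent of $(Z_j,Z_l)$. The usual variance bound gives

$$\mathbb E\langle U_{jl},v\rangle^2\le\frac2{\nu-2}\mathbb E\langle D_{12}g,v\rangle^2\le\frac{32}{\nu-2}\langle v,\Sigma[g]v\rangle.$$

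Now $W[g,g']$ is $\nu/4$ times the average of $\langle U_{jl},D_{jl}g'\rangle$. Condition on $(Z_j,Z_l)$, and apply this bound to each of the four terms of $D_{jl}g'$.

For (c), note that $D_{ik}g=D_{ik}\Pi g$. Put $h_{ik,jl}=\langle\Pi g(X_i,Y_k),\Pi g'(X_j,Y_l)\rangle$. Summing over distinct indices,

$$\frac{W[g,g']}\nu=\frac{\sum h_{ii,jj}}{(\nu)_2}-\frac{\sum h_{ik,jj}+\sum h_{ii,jk}}{(\nu)_3}+\frac{\sum h_{ik,jl}}{(\nu)_4}.$$

Each term is centered in each of its four independent arguments. Two terms are thus orthogonal unless they involve the same two $X$'s and the same two $Y$'s. Each has second moment at most $\langle\Sigma[g],\Sigma[g']\rangle$. An average over $(\nu)_r$ terms therefore has second moment at most $4\langle\Sigma[g],\Sigma[g']\rangle/(\nu)_r$. Both bounds follow. ∎

**PROOF OF LEMMA A.3.** The sequence $a(t)$ is positive and nondecreasing, with bounded increments. We can therefore choose integers $d'\to\infty$ so slowly that $a(\tau+d')/a(\tau-d')\to1$.

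Let $\kappa_t$ be the kernel of $\phi_{X,t}$, and let $\bar a(t)=\|\mathrm{Cov}\,\phi_{X,t}(X)\|_F$. The centering argument in Lemma 3.1 gives $\frac34a(t)\le\bar a(t)\le a(t)$. By definition and by (2.1),

$$\mathbb E|\kappa_t|_\nu^2=\bar a(t)^2,\qquad \mathbb E|\kappa_{t'}-\kappa_t|_\nu^2\le4\{a(t')^2-a(t)^2\}\quad(t'\ge t).$$

Take $t=\tau-d'$. With $t'=\tau$, Minkowski's inequality gives $\bar a(t)\sim F_{X,n}$. By (3.1), all observations have level at most $\tau+d'$ with probability tending to one. With $t'=\tau+d'$, we therefore get

$$|\kappa_X|_\nu=|\kappa_t|_\nu+o_{\mathbb P}(F_{X,n}).$$

Put $L=2^t=o(n)$. The variable $|\kappa_t|_\nu^2$ is a U-statistic with the nonnegative kernel

$$\tfrac14\langle\phi_{X,t}(X_1)-\phi_{X,t}(X_3),\ \phi_{X,t}(X_2)-\phi_{X,t}(X_4)\rangle^2.$$

This kernel has mean $\bar a(t)^2$ and is bounded by $CL^2$. Its conditional mean given any one argument is at most $CL\bar a(t)$. Separate the pairs of quadruples that share one index from those that share at least two. This gives

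$$\mathrm{Var}(|\kappa_t|_\nu^2)\le C\{L\bar a(t)^3/\nu+L^2\bar a(t)^2/\nu^2\}=o(\bar a(t)^4).$$

Chebyshev's inequality completes the proof. ∎

**PROOF OF LEMMA A.4.** Replace the $\zeta_i$ one at a time by independent copies $G_i$ of $G$. At step $i$, the quadratic form depends on its $i$th argument $u$ through

$$\Delta(u)=\frac2M\sum_{j\ne i}\langle Ju,v_j\rangle,$$

where each $v_j$ is either $\zeta_j$ or $G_j$. Given the $v_j$, the first two moments of $\Delta(\zeta_i)$ and $\Delta(G_i)$ agree. By Taylor's formula, the step changes the expectation by at most $\mathbb E|\Delta(\zeta_i)|^3+\mathbb E|\Delta(G_i)|^3$.

Put $\omega(u)=\langle Ju,\Omega Ju\rangle$. For both choices of $u$, we have $\mathbb E\omega(u)\le C$. We also have $\mathbb E\omega(u)^2\le C(L+1)$, because $\omega(\zeta_i)\le CL$ and $\mathbb E\omega(G_i)^2\le3\{\mathbb E\omega(G_i)\}^2$.

Next, $\mathbb E\langle Ju,v_j\rangle^4\le CL^2$ if neither vector is Gaussian. If one of them is Gaussian, conditioning on the other gives the bound $C(L+1)$. Conditioning on $u$, we conclude that

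$$\mathbb E\Delta^2\le\frac CM,\qquad \mathbb E\Delta^4\le\frac{C(L+1)^2}{M^3}+\frac{C(L+1)}{M^2}=o(M^{-1}).$$

By Cauchy–Schwarz, $\mathbb E|\Delta|^3=o(M^{-1})$ uniformly in $i$. The total replacement error thus tends to zero.

With $G=M^{-1/2}\sum_iG_i$, the Gaussian form equals $\langle G,JG\rangle-M^{-1}\sum_i\langle G_i,JG_i\rangle$. The last average has mean $\operatorname{tr}J\Omega$ and variance $O(M^{-1})$, which proves the lemma. ∎

**PROOF OF LEMMA A.5.** Subtracting an array of the form $u_i+u_j$ does not change $[\cdot,\cdot]_\nu$. We may therefore assume that all off-diagonal row sums vanish. This is the U-centering of Székely and Rizzo (2014).

Put $S(g,g')=\sum_{i\ne j}g_{ij}g'_{ij}$. Summing over distinct indices,

$$\sum g_{ij}g'_{ik}=-S(g,g'),\qquad \sum g_{ij}g'_{kl}=2S(g,g').$$

It follows that $[g,g']_\nu=S(g,g')/\{\nu(\nu-3)\}$. Under random relabeling of $g'$, the same identities give the standard permutation variance

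$$\mathbb ES(g,g')^2=S(g,g)S(g',g')\Big\{\frac2{(\nu)_2}+\frac4{(\nu)_3}+\frac4{(\nu)_4}\Big\}=\frac{2S(g,g)S(g',g')}{\nu(\nu-3)}.$$

Hence $\nu(\nu-1)\,\mathbb E[g,g']_\nu^2\le6|g|_\nu^2|g'|_\nu^2$, which is the first assertion.

For the second, write $\hat g=g/|g|_\nu$, with $\hat g=0$ if $|g|_\nu=0$. Apply the last inequality to both terms on the right of

$$[\hat g,\hat g']_\nu-[\hat h,\hat h']_\nu=[\hat g-\hat h,\hat g']_\nu+[\hat h,\hat g'-\hat h']_\nu,$$

and use $|\hat g-\hat h|_\nu\le2|g-h|_\nu/|h|_\nu$. ∎

**PROOF OF LEMMA A.6.** By enlarging $C$, we may assume that $\epsilon$ is below any chosen absolute constant. Then $p,q\le\epsilon^2$ and $\nu p,\nu q\ge1/\epsilon$.

Put $U=\sum_iI_i$ and $V=\sum_iJ_i$. Counting the nonzero terms in the definition gives

$$|II'|_\nu^2=\frac{(U)_2(\nu-U)_2}{(\nu)_4},\qquad |JJ'|_\nu^2=\frac{(V)_2(\nu-V)_2}{(\nu)_4}. \tag{B.1}$$

If $I_iJ_i=0$ for all $i$, the same count gives $[II',JJ']_\nu=(U)_2(V)_2/(\nu)_4$.

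With probability at least $1-C\epsilon$, all the products $I_iJ_i$ vanish, and $U$ and $V$ are within one percent of $\nu p$ and $\nu q$. This follows from the union bound and Chebyshev's inequality. On that event,

$$T_\nu(II',JJ')=\Big\{\frac{(\nu)_2(U)_2(V)_2}{(\nu-U)_2(\nu-V)_2}\Big\}^{1/2}.$$

For small $\epsilon$, the three asserted bounds follow from this formula and (B.1). ∎
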